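# The Trade-off Between Locality and Speed in Noisy Optimization: A Characterization for Tame Families

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A noisy optimization algorithm has two convergence exponents, one for the points it samples and one for the points it recommends. We characterize the attainable pairs, up to an arbitrarily small loss in the exponents, for every *tame* family of Bernoulli objective functions with unique optima, provided that the means lie in $(0,1)$ or share their minimum value. Tame families include all σ-compact families of $C^\infty$ functions, whatever their flatness or local optima. For almost sure rates there are exactly two obstructions, each described by an explicit inequality between two functions. For uniform rates on compact families, under a uniform version of tameness, there is one. We apply the criterion to powers of the distance, translates of a smooth function, and polynomials. The algorithms are not claimed to be computationally efficient.

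**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Theory

**Keywords:** Noisy optimization; locality; far sampling; open graph dichotomy

## 1. INTRODUCTION

In noisy optimization, the most informative point need not be near the optimum. An algorithm that keeps all its samples near the optimum may therefore be slower than one that samples freely. Decock and Teytaud [1] formalized this restriction as the *locality assumption* and proved a lower bound for one family of functions. They asked which assumptions prevent distant points from helping, and what happens between fully local and unrestricted sampling.

We answer both questions, at the level of exponents, for all tame families. The result reduces a question about all adaptive algorithms to a comparison of functions two at a time.

Section 1.1 fixes the framework and Section 1.2 discusses earlier work. Section 2 contains the definitions, the algorithm and the lemmas. Section 3 proves the characterization and applies it.

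### 1.1 Framework

Let $D=[0,1]^d$. For vectors we write $|x|=\|x\|/\sqrt d$, so that $D$ has diameter 1. A *family* $F$ is a set of continuous functions $f:D\to[0,1]$, each with a unique minimizer $x_f$. We always assume that

$$\text{all members of }F\text{ take values in }(0,1),\ \text{ or all have the same minimum value.}\tag{1}$$

Families carry the uniform topology, for which $f\mapsto x_f$ is continuous. A family is σ-compact if it is a countable union of compact sets. We write $C^m$ for the functions whose derivatives of order $m-1$ are Lipschitz; closed balls of $C^m$ are compact in the uniform topology.

At step $n$ an algorithm chooses a search point $x_n$ and a recommendation $\hat x_n$, using a random seed and its past observations. It then observes a fresh Bernoulli variable with mean $f(x_n)$. It knows $F$ but not $f$. For $0\le a\le b$ with $b>0$, we study the requirement

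$$\forall n\ge1,\qquad |x_n-x_f|\le Cn^{-a}\quad\text{and}\quad|\hat x_n-x_f|\le Cn^{-b}.\tag{2}$$

- The pair $(a,b)$ is *attainable* if one algorithm satisfies Eq. 2 almost surely on every $f\in F$, with a finite $C$ that may depend on $f$ and on the run.
- It is *uniformly attainable* if, for every $0<\delta<1/2$, there are an algorithm and a constant $C$ such that Eq. 2 has probability at least $1-\delta$ on every $f\in F$.

The locality assumption of [1] is the uniform requirement with $a=b$. The case $a=0$ is unrestricted sampling. The families studied in [1] are, for $\beta>0$ and $0<\gamma\le1$,

$$F_{\beta,\gamma}=\{x\mapsto\gamma|x-z|^\beta+1-\gamma\ ;\ z\in D\}.\tag{3}$$

### 1.2 Far sampling and information theory

For $F_{\beta,\gamma}$, the results of [1, 2] give the local exponent $1/\beta$ when $\gamma=1$, and place it between $1/(2\beta)$ and $1/\beta$ when $\gamma<1$. At a smooth nondegenerate optimum, Fabian's algorithm [3] gains speed by slowing the convergence of its samples; see also [4]. Lower bounds on the convergence of the samples, or on their cumulative cost, are known for quadratic and convex problems [5, 6, 7] and for evolution strategies [8]. Liu et al. [9] bound the loss of every sample in finite and linear bandits. These works treat particular classes of functions.

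General theories exist for other criteria. Donoho and Liu [10] showed that two-point bounds give the minimax rate for linear functionals on convex models. The decision-estimation coefficient [11] addresses worst-case regret. Universal learning [12] classifies rates whose constants depend on the instance, and perfect sets govern a regret dichotomy for Lipschitz bandits [13]. We know of no general characterization of the pairs in Eq. 2.

Our criterion has a simple interpretation. Under Eq. 2, a point at distance $r$ from the optimum is available until time about $r^{-1/a}$, so its fitness is never known to a precision better than $r^{1/(2a)}$. Two functions whose optima are $\epsilon$ apart must be distinguished by time $\epsilon^{-1/b}$, when the precision is at best $\epsilon^{1/(2b)}$. They cause difficulty if they differ nowhere by more than the sum of these two precisions.

A single such pair does not prevent almost sure rates, since the constant may depend on $f$. We show that an uncountable set of functions, any two of which form such a pair, does prevent them. In a tame family, the only other obstruction is a function that imitates the optimum of another.

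We borrow several tools. The lower bounds use Le Cam's two-point method and an argument of Kakutani type [14]. Our *traps* are a quantitative analogue of the decoys of Slivkins, Xu and Zuo [15]. Tameness is a variant of the eluder dimension of Russo and Van Roy [16], and Lemma 4 adapts their determinant argument. Sampling where hypotheses disagree comes from active learning [17]. Lemma 3 is a case of the open graph dichotomy of Todorčević and Feng [18, 19].

## 2. MODELS AND LEMMAS

Fix $(a,b)$ and put $s=1/(2a)$ and $t=1/(2b)$. When $a=0$, we read $r^s$ as $0$ for all $r\in[0,1]$. We measure fitness on the variance-stabilizing scale

$$\tilde f=\arcsin\sqrt f,$$

which treats small and large noise together. For $f,g$ with $x_f\ne x_g$, define

$$\Gamma_{f,g}(x)=|x-x_f|^s+|x-x_g|^s+|x_f-x_g|^t,\qquad \operatorname{sep}(f,g)=\max_{x\in D}\frac{|\tilde f(x)-\tilde g(x)|}{\Gamma_{f,g}(x)}.\tag{4}$$

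A set is *λ-separated* if $\operatorname{sep}\ge\lambda$ for all its pairs with distinct optima.

**DEFINITION 1.** An *$(a,b)$-crowd* is an uncountable subset of $F$, with pairwise distinct optima, on whose pairs $\operatorname{sep}$ is bounded. An *$a$-trap* is a pair $f,g\in F$ with $x_f\ne x_g$ such that, for some $C$,

$$|\tilde f(x)-\tilde g(x)|\le C|x-x_f|^s\quad\text{for all }x\in D.$$

There are no traps if $a=0$. In a trap we have $f(x_f)=g(x_f)>\min g$, so there are also none if all members of $F$ have the same minimum value.

**DEFINITION 2.** Let $K\subset F$ be compact, $\eta>0$ and $0<\tau<1$. A *surprise sequence* is a finite sequence $(z_i,w_i,g_i)\in D\times\mathbb R\times K$ such that the points $z_i$ are within $\tau^{2a}$ of one another and

$$|\tilde g_i(z_l)-w_l|\le\tau^{1+\eta}\ \text{ for }l<i,\qquad|\tilde g_i(z_i)-w_i|>\tau.$$

Let $N(K,\tau)$ be the largest length of such a sequence. The set $K$ is *$(a,\eta)$-thin* if $N(K,\tau)=O(\tau^{-\eta})$ as $\tau\to0$. The family $F$ is *$a$-tame* if, for every $\eta>0$, it is a countable union of $(a,\eta)$-thin compact sets. *Tame* means $0$-tame.

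The functions $\tilde g_i$ of a surprise sequence are more than $\tau-\tau^{1+\eta}$ apart, so $N(K,\tau)$ is finite. Subsequences of surprise sequences are surprise sequences, so $N$ is subadditive in $K$. Thinness is preserved when $a$ or $\eta$ increases. In particular, a tame family is $a$-tame for every $a$.

We begin with two lemmas for the lower bounds. Write $P_f$ for the law of a run on $f$.

**LEMMA 1.** *Let $T\le\infty$ and let $U_n\subset D$ be nonempty closed sets. Let $E$ be an event determined by the seed and the first $T$ observations, on which $x_n\in U_n$ for all $n\le T$. Then*

$$|P_f(E)-P_g(E)|^2\le\sum_{n\le T}h_n^2,\qquad\text{where }h_n=\max_{U_n}|\tilde f-\tilde g|.$$

PROOF. View $E$ as a set of seeds and observation sequences. Whenever $x_n\notin U_n$, evaluate a fixed point of $U_n$ instead. This changes neither probability of $E$.

The Hellinger affinity of the two Bernoulli laws at $x$ is $\cos(\tilde f(x)-\tilde g(x))$. For finite $T$, summing over the observations from last to first shows that the two runs have affinity $A\ge\prod_n\cos h_n$. Their squared total variation distance is at most $1-A^2\le\sum_n\sin^2h_n$. For $T=\infty$, the total variation distance is the limit of those at finite horizons. □

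Given $\theta>1$ and $C\ge1$, let

$$E_f^T=\{\forall n\le T:\ |x_n-x_f|\le Cn^{-\theta a},\ |\hat x_n-x_f|\le Cn^{-\theta b}\}.$$

Let $T(\epsilon)$ be the least integer $T$ with $CT^{-\theta b}<\epsilon/4$.

**LEMMA 2.** *There is $C_1=C_1(a,b,\theta,C)$ such that, if $\epsilon=|x_f-x_g|>0$ and $T=T(\epsilon)$, then*

$$|P_f(E_f^T)-P_g(E_f^T)|^2\le\sum_{n\ge1}\min\left\{\|\tilde f-\tilde g\|_\infty^2,\ C_1\operatorname{sep}(f,g)^2n^{-\theta}\right\}.\tag{5}$$

PROOF. We have $T\ge2$, so minimality gives $\epsilon\le4C(n/2)^{-\theta b}$ for $n\le T$. Let $U_n=\{x\in D:|x-x_f|\le Cn^{-\theta a}\}$. Since $b\ge a$, points of $U_n$ are also within $O(n^{-\theta a})$ of $x_g$. Each term of $\Gamma_{f,g}$ is therefore $O(n^{-\theta/2})$ on $U_n$. Apply Lemma 1. □

The next lemma turns the absence of crowds into a decomposition that an algorithm can use.

**LEMMA 3.** *A compact set $K\subset F$ that contains no crowd is a countable union of 1-separated compact sets.*

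PROOF. Call $(f,g)$ an edge if $x_f\ne x_g$ and $\operatorname{sep}(f,g)<1$. The set of edges is open in $K\times K$. Hence the closure of an edge-free set is edge-free, and it suffices to cover $K$ by countably many edge-free sets.

Let $O$ be the union of all open subsets of $K$ that have such a cover. Since $K$ has a countable base, $O$ has one too. Suppose that $P=K\setminus O$ is nonempty. If an open set $U$ meets $P$, then $U\cap P$ contains an edge, because otherwise $U$ would have a cover and lie in $O$.

We can thus construct nonempty relatively open sets $U_w\subset P$, indexed by finite binary words, as follows. Start with $P$. Given $U_w$, choose an edge in it. Take neighborhoods $U_{w0}$ and $U_{w1}$ of its ends, with closures in $U_w$, so small that every pair in $\overline{U_{w0}}\times\overline{U_{w1}}$ is an edge.

By compactness, each infinite binary word gives a function lying in the closures associated with all its prefixes. Any two of these functions form an edge, so they form a crowd. This contradiction shows that $O=K$. □

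We now show that smoothness implies tameness, also when the noise vanishes. Put

$$p=\beta\ \text{ if }\gamma<1,\qquad p=\beta/2\ \text{ if }\gamma=1.\tag{6}$$

**LEMMA 4.** *Let $V$ be a bounded subset of $C^m$ consisting of functions $D\to[0,1]$. Let $K$ be a compact subset of $\{\gamma v^{\beta/2}+1-\gamma:v\in V\}$, and let $\eta>0$.*

*(i) If $m$ is large enough in terms of $\eta,\beta,\gamma,d$, then $K$ is $(0,\eta)$-thin.*

*(ii) If $(\beta,\gamma)=(2,1)$, the members of $V$ are uniformly bounded away from 0 and 1, and $2am\ge1+\eta$, then $K$ is $(a,\eta)$-thin.*

PROOF. For $g\in K$ we have $\tilde g=\psi\circ v$ with $v\in V$, where

$$\psi(u)=\arcsin\sqrt{\gamma u^{\beta/2}+1-\gamma},\qquad\psi'(u)\asymp u^{p/2-1}(1-u)^{-1/2}.\tag{7}$$

So $\psi$ is Hölder continuous and the measure $\mu=\psi'(u)\,du$ is doubling on $[0,1]$. Hence there are $c>0$ and $q\ge1$ such that all nondegenerate intervals $I\subset J\subset[0,1]$ satisfy

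$$|I|\ge c\,\mu(I)^q,\qquad|J|/|I|\ge c\,\big(\mu(J)/\mu(I)\big)^{1/q}.\tag{8}$$

Take a surprise sequence of length $N$, with $\tau$ small. Write $\tilde g_i=\psi\circ v_i$, $h_i=v_i-v_N$ and $\xi=\tau^{1+\eta}$. For $l<N$, let $I_l=\{u\in[0,1]:|\psi(u)-w_l|\le2\xi\}$, and let $\ell_l$ be its length.

For every $i>l$, the value $\psi(v_i(z_l))$ is within $\xi$ of $w_l$. Therefore $v_i(z_l)\in I_l$ and $\xi\le\mu(I_l)\le4\xi$. In particular $\ell_l\ge\ell:=c\xi^q$. The smallest interval containing $I_i$ and $v_i(z_i)$ has $\mu$-measure at least $\tau-\xi$. By Eq. 8, for $i<N$,

$$|h_i(z_l)|\le\ell_l\ \ (l<i),\qquad|h_i(z_i)|\ge\Lambda\ell_i,\qquad\text{where }\Lambda=c'\tau^{-\eta/q}.\tag{9}$$

Taylor approximation on a grid of mesh $\asymp\ell^{1/m}$ approximates each $h_i$ within $\ell$ by a piecewise polynomial. Restricted to $Z=\{z_1,\dots,z_N\}$, the piecewise polynomials form a linear space of dimension $M=O(\ell^{-d/m})$. Take an Auerbach basis $e_1,\dots,e_M$ of this space for the maximum norm: each $e_k$ has norm 1, and the coordinates of any element are bounded by its norm.

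Let $u_i\in\mathbb R^M$ be the coordinates of the approximation of $h_i$, and let $\phi_l=(e_k(z_l)/\ell_l)_{k\le M}$. Then $\|u_i\|^2\le4M$ and $\|\phi_l\|^2\le M/\ell^2$. By Eq. 9, $|u_i\cdot\phi_l|\le2$ for $l<i$, and $|u_i\cdot\phi_i|\ge\Lambda-1$.

Put $A_i=M^{-1}\mathrm{Id}+\sum_{l\le i}\phi_l\phi_l^\top$. We have $u_i^\top A_{i-1}u_i\le4i$, so the Cauchy–Schwarz inequality gives

$$\frac{\det A_i}{\det A_{i-1}}=1+\phi_i^\top A_{i-1}^{-1}\phi_i\ge1+\frac{(\Lambda-1)^2}{4i}.$$

Suppose that $N>n:=\lfloor\tau^{-\eta/q}\rfloor$. For small $\tau$, this ratio is at least 2 for all $i\le n$. Thus

$$2^n\le\det A_n/\det A_0\le(1+nM^2/\ell^2)^M.$$

This fails for small $\tau$ if $M\log(1/\tau)=o(\tau^{-\eta/q})$, which holds when $m>(1+\eta)q^2d/\eta$. So $N\le\tau^{-\eta}$, proving (i).

In case (ii), $\psi$ is Lipschitz near the range of $V$, so we may take $\ell\asymp\xi$. The diameter of $Z$ is at most $\tau^{2a}\le\xi^{1/m}$. Hence $Z$ meets $O(1)$ cells, $M=O(1)$, and the same conclusion follows. □

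Intersecting compact sets with balls of $C^m$, we obtain three sources of examples.

- Every σ-compact family of $C^\infty$ functions is tame.
- Every σ-compact family of $C^m$ functions with values in $(0,1)$ is $a$-tame for $a>1/(2m)$.
- Each $F_{\beta,\gamma}$ is $(0,\eta)$-thin for all $\eta$, by taking $v=|x-z|^2$. So is every compact family that is bounded in each $C^m$.

Algorithm 1 tests the hypothesis that $f$ belongs to a separated set $K$. It samples points of large uncertainty, but only near optima that remain plausible. Uncertainty is measured over a larger set $K\cup L_j$, which protects the algorithm when the hypothesis is false.

---

**Algorithm 1.** Trial of a nonempty compact λ-separated set $K\subset F$, where $0<\lambda\le1$. The other inputs are compact sets $L_j\subset F$ and parameters $\eta,\delta$. All choices are fixed functions of the finite sequence of observed bits.

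Set $G_{-1}=K$. For each epoch $j=0,1,2,\dots$:

1. Set $\tau_j=\lambda2^{-j-2}$, $r_j=2^{-2aj}$ and $B_j=\{x\in D:|x-x_g|\le r_j\text{ for some }g\in G_{j-1}\}$.
2. Pick $g\in G_{j-1}$. Evaluate $x_g$ once, and recommend it throughout the epoch.
3. Set $H=K\cup L_j$. For rounds $i=1,2,\dots$, as long as some $z\in B_j$ and $g,g'\in H$ satisfy $|\tilde g(z)-\tilde g'(z)|>2\tau_j$:
   - evaluate $z$ exactly $\lceil\tau_j^{-2-2\eta}\log(2^{j+3}i^2/\delta)\rceil$ times;
   - set $w=\arcsin\sqrt{\bar y}$, where $\bar y$ is the average outcome;
   - delete from $H$ every $h$ with $|\tilde h(z)-w|>\tau_j^{1+\eta}$.
4. Set $H_j=H$ and $G_j=G_{j-1}\cap H_j$. If $G_j$ is empty, stop.

---

**LEMMA 5.** *Suppose that $N(K\cup L_j,\tau_j)=O(\tau_j^{-2\eta})$, and let $\theta=2/(2+5\eta)$.*

*(i) Every epoch ends. There is a deterministic $C$ such that, for every $g\in G_{j-1}$ and every step $n$ of epoch $j$,*

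$$|x_n-x_g|\le Cn^{-\theta a},\qquad|\hat x_n-x_g|\le Cn^{-\theta b}.$$

*(ii) If $f\in K$, then with probability at least $1-\delta$ the trial never stops and $f\in G_j$ for all $j$.*

*(iii) Suppose that $F$ has no $a$-trap and that $f\in L_j$ for all large $j$. Almost surely, if the trial never stops, then some $g\in\bigcap_jG_j$ has $x_g=x_f$.*

PROOF. (i) We first show that, whatever the observations,

$$|x_g-x_{g'}|\le2^{-2bj}\qquad\text{for all }g,g'\in G_j.\tag{10}$$

Suppose instead that $|x_g-x_{g'}|^t>2^{-j}$. Given $x\in D$, let $l\le j$ be the largest index with $|x-x_g|\le r_l$. It exists because $r_0=1$. Then $x\in B_l$ and $g,g'\in H_l$, so

$$|\tilde g(x)-\tilde g'(x)|\le2\tau_l=\lambda2^{-l-1}.$$

If $l=j$, this is less than $\lambda|x_g-x_{g'}|^t$. If $l<j$, then $a>0$ and $|x-x_g|^s>r_{l+1}^s=2^{-l-1}$. In both cases it is less than $\lambda\Gamma_{g,g'}(x)$. So $\operatorname{sep}(g,g')<\lambda$, a contradiction.

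By Eq. 10, $B_j$ has diameter $O(r_j)=O(\tau_j^{2a})$. It is therefore covered by a bounded number of sets of diameter $\tau_j^{2a}$. In each round, one of the two functions that disagree is more than $\tau_j$ from $w$ at $z$, and it fits all earlier rounds of the epoch within $\tau_j^{1+\eta}$. The rounds whose points lie in one set of the cover thus form a surprise sequence.

It follows that epoch $j$ has $O(\tau_j^{-2\eta})$ rounds, each of $O((j+1)\tau_j^{-2-2\eta})$ evaluations. Every step $n$ of this epoch satisfies $n=O(2^{(2+5\eta)j})$, that is, $2^{-2j}=O(n^{-\theta})$. By Eq. 10, the search points of the epoch are within $O(2^{-2aj})$ of $x_g$, and the recommendation is within $O(2^{-2bj})$. This proves (i).

(ii) The Kullback–Leibler divergence between Bernoulli laws with means $\sin^2u$ and $\sin^2u'$ is at least $-2\log\cos(u-u')\ge(u-u')^2$. By Chernoff's bound, $n$ evaluations at $z$ give

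$$P_f\big(|w-\tilde f(z)|>\xi\big)\le2e^{-n\xi^2}.$$

So round $i$ of epoch $j$ deletes $f$ with probability at most $\delta2^{-j-2}i^{-2}$. These probabilities sum to less than $\delta$.

(iii) By the same bound and the Borel–Cantelli lemma, almost surely $f$ is deleted in only finitely many epochs. If the trial never stops, then $f\in H_j$ for all $j$ from some $j_0$ on. The sets $G_j$ are nonempty, compact and nested, so they have a common element $g$. Hence

$$|\tilde f(x)-\tilde g(x)|\le2^{-j-1}\qquad\text{whenever }j\ge j_0\text{ and }|x-x_g|\le r_j.$$

If $a=0$, this gives $f=g$. If $a>0$, taking $j$ as large as possible gives $|\tilde f(x)-\tilde g(x)|\le|x-x_g|^s$ near $x_g$. The same inequality holds on all of $D$ with a constant factor. Since there is no trap, $x_g=x_f$. □

## 3. MAIN RESULTS

**THEOREM 1 (almost sure rates).** *Let $F$ be a family as in Section 1.1, and let $0\le a\le b$ with $b>0$.*

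*(i) If $F$ is $a$-tame and contains neither an $(a,b)$-crowd nor an $a$-trap, then $(\theta a,\theta b)$ is attainable for every $0<\theta<1$.*

*(ii) If $F$ contains an $(a,b)$-crowd or an $a$-trap, then $(\theta a,\theta b)$ is attainable for no $\theta>1$. In the case of a crowd, it is not uniformly attainable either.*

PROOF. (i) Choose $\eta$ with $2/(2+5\eta)=\theta$. By tameness and Lemma 3, $F=\bigcup_{i\ge1}K_i$, where each $K_i$ is nonempty, compact, $(a,\eta)$-thin and 1-separated.

Take $\lambda=1$. Let $L_j=K_1\cup\dots\cup K_{i(j)}$, where $i(j)$ is the largest $i\in\{0,\dots,j\}$ such that

$$N(K_1\cup\dots\cup K_i,\tau_j)\le\tau_j^{-2\eta}.$$

Subadditivity and thinness imply $i(j)\to\infty$. So every $f\in F$ belongs to $L_j$ for all large $j$, and Lemma 5 applies to each $K_i$.

Fix a sequence of indices in which every positive integer occurs infinitely often. Run the trials of the corresponding sets $K_i$, with $\delta=1/2$, starting each when the previous one stops.

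Let $f\in F$ be the objective function. A trial of a set containing $f$ never stops with conditional probability at least $1/2$, by Lemma 5(ii). Almost surely, therefore, some trial never stops. Its set need not contain $f$. Nevertheless, Lemma 5(iii) shows that almost surely it retains forever a function $g$ with $x_g=x_f$. Lemma 5(i) gives both rates, with time counted from the start of that trial. The finitely many earlier steps affect only the constant.

(ii) Suppose that an algorithm attains $(\theta a,\theta b)$, with $\theta>1$.

*Crowds.* For each $f$ in the crowd, some integer $C$ gives $P_f(E_f^\infty)\ge1/2$. This is all we use, and it also follows from uniform attainability. One value of $C$ serves uncountably many members. By separability, one of these members, $g$, is the uniform limit of a sequence $f_i$ of others. The distances $\epsilon_i=|x_{f_i}-x_g|$ are positive and tend to 0. Passing to a subsequence, assume $\epsilon_{i+1}\le\epsilon_i/2$.

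The events $E_i=E_{f_i}^{T(\epsilon_i)}$ are pairwise disjoint. Indeed, on $E_i\cap E_l$ with $l>i$, the recommendation at time $T(\epsilon_i)$ would be at distance less than $\epsilon_i/4$ from both $x_{f_i}$ and $x_{f_l}$. These points are at least $\epsilon_i/2$ apart.

Now $\operatorname{sep}(f_i,g)$ is bounded, $\|\tilde f_i-\tilde g\|_\infty\to0$, and $\sum n^{-\theta}<\infty$. By dominated convergence, the right side of Eq. 5 tends to 0. Hence $\liminf_iP_g(E_i)\ge1/2$, which is impossible for disjoint events.

*Traps.* Let $f,g$ be a trap. Then $a>0$, and by Eq. 1 both functions take values in $(0,1)$. Choose $C$ such that $E=E_f^\infty$ has $P_f(E)\ge1/2$. On the ball of radius $Cn^{-\theta a}$ around $x_f$, the maximum $h_n$ of $|\tilde f-\tilde g|$ is $O(n^{-\theta/2})$. Choose $T$ with $\sum_{n>T}h_n^2\le1/64$.

Consider the histories, each consisting of the seed and the first $T$ observations, given which $E$ has $P_f$-probability at least $1/4$. They have positive probability under $P_f$, hence also under $P_g$, since $0<g<1$. Apply Lemma 1 to the run after such a history: the conditional $P_g$-probability of $E$ is at least $1/8$. So $P_g(E)>0$. But on $E$ the search points converge to $x_f\ne x_g$, a contradiction. □

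**THEOREM 2 (uniform rates).** *Let $F$ and $(a,b)$ be as in Theorem 1. Let $\lambda^*$ be the infimum of $\operatorname{sep}(f,g)$ over the pairs of $F$ with distinct optima.*

*(i) If $\lambda^*>0$ and $F$ is compact and $(a,\eta)$-thin for every $\eta>0$, then $(\theta a,\theta b)$ is uniformly attainable for every $0<\theta<1$.*

*(ii) If $\lambda^*=0$, then $(\theta a,\theta b)$ is uniformly attainable for no $\theta>1$, even for a single value of $\delta<1/2$.*

PROOF. (i) Run one trial with $K=L_j=F$ and $\lambda=\min(1,\lambda^*)$, continuing arbitrarily if it stops. Apply parts (i) and (ii) of Lemma 5.

(ii) Suppose that an algorithm succeeds with constants $C\ge1$ and $\delta<1/2$. Choose $f,g$ for which the right side of Eq. 5 is less than $(1-2\delta)^2$, and let $T=T(|x_f-x_g|)$. Then $P_g(E_f^T)>\delta$. However, $E_f^T$ is disjoint from $E_g^T$, which has $P_g$-probability at least $1-\delta$. □

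The next lemma makes the criterion easy to apply. From now on, $\epsilon$ denotes $|x_f-x_g|$.

**LEMMA 6.** *(i) Let $\kappa\ge0$, and let $G\subset F$ be uncountable with distinct optima. Suppose that*

$$|\tilde f(x)-\tilde g(x)|\le C\epsilon\,(|x-x_f|+\epsilon)^\kappa\qquad(f,g\in G,\ x\in D).$$

*Then $G$ is a crowd whenever $b+\kappa a\ge1/2$.*

*(ii) Let $\kappa\ge0$ be an integer, $a>0$ and $b+\kappa a<1/2$. Let $K\subset F$ be bounded in $C^m$, with $m\ge s$. Suppose that, for some $c>0$ and all $f,g\in K$ with $\epsilon$ small enough,*

$$\max_{\text{order}(\nu)\le\kappa}|\partial^\nu(f-g)(x_f)|\ge c\,\epsilon.\tag{11}$$

*Then $K$ contains no crowd, and neither does a countable union of such sets.*

PROOF. (i) Write $\Gamma=\Gamma_{f,g}(x)\le3$. We have $\epsilon\le\Gamma^{2b}$ and $|x-x_f|\le\Gamma^{2a}$. The given bound is therefore $O(\Gamma^{2b+2\kappa a})=O(\Gamma)$.

(ii) Let $f,g$ belong to a crowd in $K$. Take a cube in $D$ that contains $x_f$ and has side $\rho=\epsilon^{a/b}\ge\epsilon$. On this cube $|f-g|\le|\tilde f-\tilde g|=O(\rho^s)$. Since $m\ge s$, the Taylor polynomial of $f-g$ at $x_f$, of degree $m-1$, obeys the same bound. Note that $m-1\ge\kappa$, because $s>\kappa$.

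By rescaling and equivalence of norms on polynomials, the left side of Eq. 11 is

$$O(\rho^{s-\kappa})=O\big(\epsilon^{(1/2-\kappa a)/b}\big)=o(\epsilon).$$

This is a contradiction, since a crowd contains pairs with arbitrarily small $\epsilon$. Finally, a crowd in a countable union has uncountably many members in one of the sets. □

We say that a line is the *frontier* of $F$ if, among pairs $0\le a\le b$, all those strictly below it are attainable and none strictly above it is.

**COROLLARY 1.** *Let $p$ be as in Eq. 6. The frontier of $F_{\beta,\gamma}$ is $b+(p-1)a=1/2$ if $p\ge1$, and $b=1/(2p)$ if $p\le1$. The same holds for uniform attainability.*

PROOF. There are no traps. By Eq. 7, $\tilde f(x)=\Psi(|x-x_f|)$ with $\Psi'(r)\asymp r^{p-1}(1-r)^{-1/2}$.

Consider the members with optimum in $[1/4,3/4]^d$. If $p\ge1$, they satisfy Lemma 6(i) with $\kappa=p-1$. If $p\le1$, they satisfy $\|\tilde f-\tilde g\|_\infty=O(\epsilon^p)$. In both cases they form a crowd at each point of the stated line. This gives the impossibility claims.

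Conversely, take any two members. The point $x=x_f$ gives $\operatorname{sep}(f,g)\ge c\,\epsilon^{p-t}$, which is the bound we use for $p\le1$.

For $p\ge1$, put $\rho=\epsilon^{a/b}$. If $\rho<4d\epsilon$, take $x=x_f$ again. Otherwise, choose a coordinate in which $x_f$ and $x_g$ differ by at least $\epsilon$. Obtain $x\in D$ by moving $x_f$ by $\pm\rho/2$ along that coordinate. Then

$$\big||x-x_g|^2-|x-x_f|^2\big|\ge\rho\epsilon/d-\epsilon^2\ge\rho\epsilon/(2d),$$

and both distances lie in $[\rho/(4\sqrt d),\rho]$. In either case $|\tilde f(x)-\tilde g(x)|\ge c\,\epsilon\rho^{p-1}$ and $\Gamma_{f,g}(x)\le3\epsilon^t$. Thus

$$\operatorname{sep}(f,g)\ge c'\epsilon^{(b+(p-1)a-1/2)/b}.$$

Strictly below the stated line, the relevant exponent of $\epsilon$ is negative. So $\lambda^*>0$ and there is no crowd. Theorems 1 and 2 complete the proof. □

Setting $a=b$ gives $1/(2\beta)$ for $\gamma<1$, the lower end of the interval left open in [1]. For other shapes, flatness does not determine the answer.

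**COROLLARY 2.** *Let $\varphi:[-1,1]^d\to(0,1)$ be $C^\infty$, with a unique minimum at 0. Suppose that the orders of vanishing at 0 of the directional derivatives $\partial_v\varphi$, $v\ne0$, have a finite maximum $\kappa$. Then the frontier of $\{\varphi(\cdot-z):z\in D\}$ is $b+\kappa a=1/2$.*

PROOF. The family is compact, smooth and without traps. Choose $v$ with $|\partial_v\varphi(x)|=O(|x|^\kappa)$. The translates along a segment parallel to $v$ satisfy Lemma 6(i).

The map $x\mapsto(\partial^\nu\varphi(x))_{\text{order}(\nu)\le\kappa}$ has injective differential at 0, by the definition of $\kappa$. This gives Eq. 11, and Theorem 1 applies for $a>0$. Attainability for $a=0$ follows from attainability for small positive $a$. □

For example, rescale the following two functions affinely to take values in $(0,1)$. The straight valley $x_2^2+x_1^{100}$ has local exponent $1/200$. The curved valley $(x_2-x_1^2)^2+x_1^{100}$ is equally flat along its floor, but has $\kappa=2$ and local exponent $1/6$.

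The next result allows the shape to be unknown, and shows that both obstructions are needed. Let $\mathcal P_k$ consist of all polynomials of degree at most $k$ that map $D$ into $(0,1)$ and have a unique minimizer. Let $\mathcal Q_k\subset\mathcal P_k$ consist of those with $f(x)-f(x_f)\ge c_f|x-x_f|^2$ for some $c_f>0$.

**COROLLARY 3.** *Let $k\ge2$.*

*(i) On $\mathcal P_k$, every pair with $b+ka<1/2$ is attainable. If $d\ge2$ and $k\ge5$ is odd, then $b+ka=1/2$ is the frontier.*

*(ii) On $\mathcal Q_k$, a pair is attainable if $a+b<1/2$ and $a<1/(2k)$. It is not attainable if $a+b>1/2$ or $a>1/(2k)$.*

PROOF. For attainability we may assume $a>0$. A nonzero polynomial of degree at most $k$ cannot vanish to order greater than $k$, so there is no trap when $a<1/(2k)$.

(i) The set $\mathcal P_k$ and the map $f\mapsto x_f$ are semialgebraic in the coefficients. The domain of a semialgebraic map is a finite union of embedded submanifolds on each of which the map is continuously differentiable [20, Chapter 7]. So $\mathcal P_k$ is a countable union of compact sets on which $f\mapsto x_f$ is Lipschitz. On each of them, equivalence of norms gives Eq. 11 with $\kappa=k$. Apply Lemma 6(ii) and Theorem 1(i).

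For the converse, let $z\in[0,1]$ and

$$u_z(x)=(x_2-x_1^2)^2(2-x_1^{k-3})+(x_1-z)^{k+1}+\sum_{i\ge3}x_i^2.$$

The terms of degree $k+1$ cancel. On $D$ we have $0\le u_z\le d+1$, and the only zero is $(z,z^2,0,\dots,0)$. The functions $(1+u_z)/(d+3)$ belong to $\mathcal P_k$ and satisfy Lemma 6(i) with $\kappa=k$.

(ii) Write $\mathcal Q_k$ as a countable union of compact sets, each having a common growth constant $c$ and a diameter in $C^2$ that is small compared with $c$. For $f,g$ in one of them,

$$(f-g)(x_g)-(f-g)(x_f)\ge2c\,\epsilon^2.$$

Taylor's formula gives Eq. 11 with $\kappa=1$, which proves attainability.

Rescaled translates of $\|x\|^2$ form a crowd when $a+b\ge1/2$. The functions $\|x\|^2$ and $\|x\|^2-2x_1^k$ have quadratic growth around their respective minimizers $0$ and $(1,0,\dots,0)$. After a common affine rescaling, they form a trap for $a=1/(2k)$. Apply Theorem 1(ii). □

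Part (i) gives a local exponent of at least $1/(2k+2)$ in every dimension. Yet the optimum can be exponentially flat in $d$: the polynomial $x_1^{2q}+\sum_{i<d}(x_i-x_{i+1}^q)^2$ has degree $2q$ and vanishes to order $2q^d$ along a curve.

## 4. CONCLUSION

For a tame family, Theorem 1 locates the boundary of the attainable pairs along every ray from the origin. Let $\alpha_{\rm loc}$ be the supremum of the $\alpha$ for which $(\alpha,\alpha)$ is attainable, and $\alpha_{\rm far}$ the corresponding supremum for $(0,\alpha)$, with $\sup\emptyset=0$. Obstructions persist when $\alpha$ increases, so

$$\alpha_{\rm loc}=\inf\{\alpha>0:F\text{ has an }(\alpha,\alpha)\text{-crowd or an }\alpha\text{-trap}\},$$

$$\alpha_{\rm far}=\inf\{\alpha>0:F\text{ has a }(0,\alpha)\text{-crowd}\}.$$

Far sampling improves the almost sure exponent exactly when these two numbers differ. Neither formula mentions an algorithm. Table 1 lists their values for our examples.

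| Family | Local exponent in [1, 2] | $\alpha_{\rm loc}$ | $\alpha_{\rm far}$ |
|---|---|---|---|
| $F_{\beta,1}$ | $1/\beta$ | $1/\beta$ | $\max(1/2,1/\beta)$ |
| $F_{\beta,\gamma}$, $\gamma<1$ | in $[1/(2\beta),1/\beta]$ | $1/(2\beta)$ | $\max(1/2,1/(2\beta))$ |
| Translates of a smooth $\varphi$, $\kappa<\infty$ | not treated | $1/(2\kappa+2)$ | $1/2$ |
| $\mathcal P_k$, $d\ge2$, odd $k\ge5$ | not treated | $1/(2k+2)$ | $1/2$ |
| $\mathcal Q_k$, $k\ge2$ | not treated | $1/(2k)$ | $1/2$ |

**Table 1:** Almost sure exponents. In the first two rows they are also the uniform exponents.

### Further work

The theorems leave open the behavior on the boundary itself, including logarithmic factors and the dependence of the constants on $d$.

The decomposition in Lemma 3 is not effective in general, and the constants in Theorem 1 may be very large. Efficient versions for structured families would be useful.

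The lower bounds do not need tameness, but the upper bounds use it. For rough families, finding an informative point can itself be expensive, and we do not know the corresponding criterion.
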